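\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\std}{\operatorname{std}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Conv}{\xrightarrow{\mathrm{d}}}
\newcommand{\tstar}{t_N^*}
\newcommand{\Ind}{\mathcal{I}}

\title{Subcritical Spike Irrelevance for the Rightmost\\
       Complex Ginibre Eigenvalue via a Correlation Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

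\begin{document}

\maketitle

\begin{abstract}
Let $M_N$ be the largest real part of an eigenvalue of
$X_N+\sigma uu^*$, where $X_N$ is an $N\times N$ matrix with i.i.d.\
$\mathcal{CN}(0,1/N)$ entries, $u$ is a deterministic unit vector and
$0\le\sigma<1$. We give a short proof of the main theorem of
\citet{wu2026}: for fixed $\sigma$, the variable $M_N$ has the Gumbel
limit of the unspiked ensemble, and $\std(M_N)\sim\pi/\sqrt{12N\ln N}$.
We also restore a $\ln\ln N$ correction that is missing from the
expansion of $M_N$ stated there. The spike is handled by two observations.
\textbf{(a)} The ordered real parts of the Ginibre eigenvalues are
positively associated, and the spike multiplies their law by an
increasing function. Hence it raises $\Prob(M_N>x)$, but by no more than
it raises the mean number of eigenvalues with real part above $x$.
\textbf{(b)} For $x\ge1$, the exact one-point function shows that this
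mean increases by $O_\sigma(N^{-1/4})$.
The proof needs no resolvent or eigenvector estimate, and it gives
convergence of all moments.
\end{abstract}

\section{Introduction}

\subsection{Background}

Let $X_N$ be an $N\times N$ matrix with i.i.d.\ $\mathcal{CN}(0,1/N)$
entries. For a deterministic unit vector $u\in\C^N$ and $\sigma\ge0$, put
\[
  A_N=X_N+\sigma uu^*,\qquad
  M_N=\max_i\Real\lambda_i(A_N),\qquad
  M_N^{(0)}=\max_i\Real\lambda_i(X_N).
\]
\citet{bender2010} proved that $M_N^{(0)}$ has Gumbel fluctuations, and
\citet{cesx2022} gave a direct proof with an error term.

By \citet{tao2013}, a spike with $\sigma>1$ creates an outlier near
$\sigma$, whereas for $\sigma<1$ the spectral radius still tends to $1$.
In the latter case \citet{liuzhang2022} showed that the limiting
correlation functions in an $O(N^{-1/2})$ window around a point of the
unit circle are those of $X_N$. These results do not determine the law of
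$M_N$, since the rightmost eigenvalue lies at distance of order
$\sqrt{\ln N/N}$ from the circle. The statement that $M_N$ and $M_N^{(0)}$
share their Gumbel limit is Theorem~1.1 of \citet{wu2026}, where it is
approached by matching the eigenvalues of $A_N$ with those of $X_N$. We
compare the two laws instead, and reduce the question to a first moment.

\subsection{Main Results}

Write $\Phi$ for the standard normal distribution function, and define
$F$ and $\tstar$ by
\begin{equation}\label{eq:F}
  F(t)=\int_{2t}^\infty\Phi(-x)\sqrt{x-2t}\,\dd x,
  \qquad F(\tstar)=\pi N^{-1/4}.
\end{equation}
Set $S_N=4\tstar\bigl(\sqrt N(M_N-1)-\tstar\bigr)$, and define $S_N^{(0)}$
from $M_N^{(0)}$ in the same way. Let $G$ have distribution function
$e^{-e^{-s}}$.

\begin{theorem}[Subcritical spike irrelevance]\label{thm:main}
Fix $\sigma\in[0,1)$ and let $N\to\infty$.
\begin{enumerate}[label=(\alph*)]
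\item $S_N\Conv G$, and $\E S_N^k\to\E G^k$ for every integer $k\ge1$.
\item We have $\std(M_N)=(1+o(1))\,\pi/\sqrt{12N\ln N}$ and
\begin{equation}\label{eq:expansion}
  M_N=1+\sqrt{\frac{\ln N}{8N}}
  +\frac{S_N-\frac54\ln\ln N-\frac14\ln(2\pi^4)}{\sqrt{2N\ln N}}
  +o_P\Bigl(\frac1{\sqrt{N\ln N}}\Bigr).
\end{equation}
\item The limit laws of $S_N$ and $S_N^{(0)}$ coincide.
\end{enumerate}
\end{theorem}

Part (b) contains one correction. In \citet[Theorem~1.1(b)]{wu2026} the
numerator in \eqref{eq:expansion} is just the Gumbel variable. That
version is incompatible with part (a), because the two deterministic terms
come from the centering $\tstar$ itself
(Proposition~\ref{prop:centering}). Every other assertion of that theorem
is proved here as stated.

The spike enters the proof only through the following inequality.

\begin{theorem}[Finite-$N$ comparison]\label{thm:compare}
Let $0\le\sigma<1$, $N\ge4(1-\sigma)^{-4}$ and $t\ge0$. Then
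\[
  0\le\Prob\Bigl(M_N>1+\frac t{\sqrt N}\Bigr)
     -\Prob\Bigl(M_N^{(0)}>1+\frac t{\sqrt N}\Bigr)
  \le\frac{2\,e^{-2t}}{(1-\sigma)^2N^{1/4}}.
\]
\end{theorem}

Sections~\ref{sec:pure} and~\ref{sec:gumbel} rederive the known unspiked
limit, together with the tail bounds needed for moments. The new argument
is in Section~\ref{sec:spike}. Beyond elementary facts, we use only the
Berry--Esseen theorem and the Jacobian of the Schur decomposition, stated
in \eqref{eq:schur}.

Throughout, $N\ge4$. The constants $c,C>0$ may change from line to line
and depend at most on $\sigma$. We write $\rho_\sigma$ for the one-point
function of the eigenvalues of $A_N$, and
\[
  \Omega_t=\Bigl\{z:\Real z>1+\frac t{\sqrt N}\Bigr\},\qquad
  \nu_\sigma(t)=\#\{i:\lambda_i(A_N)\in\Omega_t\},\qquad
  \Lambda_\sigma(t)=\E\nu_\sigma(t)=\int_{\Omega_t}\rho_\sigma\,\dd^2z.
\]

\section{The Pure Ginibre Ensemble}\label{sec:pure}

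\subsection{Determinantal Structure}

The functions
$\phi_k(z)=\sqrt{N/(\pi k!)}\,(\sqrt Nz)^ke^{-N|z|^2/2}$, $0\le k<N$, are
orthonormal in $L^2(\C)$. The eigenvalues of $X_N$ have joint density
$|\det(\phi_k(z_i))|^2/N!$ \citep{ginibre1965}; this is also the unspiked
case of Lemma~\ref{lem:density}. Let $\phi$ be the column vector
$(\phi_k)$ and put $H(B)=\int_B\phi\phi^*\,\dd^2z$, a positive
semidefinite matrix with $H(\C)=I$. Suppose that $B_1,\dots,B_m$ partition
$\C$ and that $n_l$ eigenvalues fall in $B_l$. Andr\'eief's identity, the
integral form of the Cauchy--Binet formula, gives
\begin{equation}\label{eq:gen}
  \E\prod_l\zeta_l^{\,n_l}=\det\Bigl(\sum_l\zeta_lH(B_l)\Bigr),
  \qquad\zeta_1,\dots,\zeta_m\in\C.
\end{equation}

Let $P_j(x)=e^{-x}x^j/j!$, let $\Gamma_k$ be a sum of $k$ independent
exponential variables of mean one, and let $Y_N=(\Gamma_N-N)/\sqrt N$.
Then
\begin{equation}\label{eq:rho0}
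  \rho_0(z)=\sum_{k<N}|\phi_k(z)|^2
  =\frac N\pi\sum_{j<N}P_j(N|z|^2)
  =\frac N\pi\,\Prob\bigl(Y_N>\sqrt N(|z|^2-1)\bigr).
\end{equation}
Since $-\ln(1-h)\le h+h^2$ for $0\le h\le\frac12$, we have
\begin{equation}\label{eq:mgf}
  \E e^{Y_N}=e^{-\sqrt N}(1-N^{-1/2})^{-N}\le e,
  \qquad\text{so}\qquad\Prob(Y_N>w)\le e^{1-w}.
\end{equation}
We integrate over $\Omega_t$ in the coordinates $a>t$, $y\in\R$, where
\begin{equation}\label{eq:coords}
  z=1+\frac a{\sqrt N}+\frac{\mathrm iy}{N^{1/4}},\qquad
  \dd^2z=N^{-3/4}\,\dd a\,\dd y,\qquad
  \sqrt N(|z|^2-1)=2a+y^2+\frac{a^2}{\sqrt N}.
\end{equation}

\subsection{Expected Eigenvalue Count}

\begin{lemma}[Unspiked mean]\label{lem:count}
Uniformly in $t\ge0$,
\[
  \Lambda_0(t)=\frac{N^{1/4}}\pi F(t)+O\bigl(N^{-1/12}e^{-t/2}\bigr).
\]
\end{lemma}

\begin{proof}
For $a\ge0$ and $w=2a+y^2$, let
$\varepsilon=|\Prob(Y_N>w+a^2/\sqrt N)-\Phi(-w)|$. The Berry--Esseen
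theorem gives $\sup_x|\Prob(Y_N>x)-\Phi(-x)|\le CN^{-1/2}$, so
$\varepsilon\le C(1+a^2)N^{-1/2}$. Also $\varepsilon\le e^{1-w}$, by
\eqref{eq:mgf} and the same bound for $\Phi(-w)$. Taking the geometric
mean with weights $\frac23,\frac13$ and using $a\le w/2$, we get
$\varepsilon\le CN^{-1/3}e^{-w/4}$. By \eqref{eq:rho0} and
\eqref{eq:coords},
\[
  \Lambda_0(t)=\frac{N^{1/4}}\pi\int_\R\int_t^\infty
  \Phi(-2a-y^2)\,\dd a\,\dd y+O\bigl(N^{-1/12}e^{-t/2}\bigr).
\]
Replace $a$ by $x=2a+y^2$ and integrate first over $y^2<x-2t$. The double
integral becomes $F(t)$.
\end{proof}

\subsection{Properties of \texorpdfstring{$F$}{F}}

\begin{lemma}[Shape of $F$]\label{lem:F}
$F$ is a decreasing bijection from $\R$ to $(0,\infty)$. The function
$R(t)=e^{2t^2}F(t)$ is decreasing, and $R(t)\sim t^{-5/2}/16$ as
$t\to\infty$.
\end{lemma}

\begin{proof}
For a standard normal variable $Z$, Fubini's theorem gives
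$F(t)=\frac23\E(Z-2t)_+^{3/2}$, which implies the first claim. It follows
that
\[
  R(t)=\frac2{3\sqrt{2\pi}}\int_0^\infty y^{3/2}e^{-2ty-y^2/2}\,\dd y.
\]
The integral decreases in $t$. Rescaling $y$ by $2t$ and using dominated
convergence shows that it is asymptotic to
$\frac34\sqrt\pi\,(2t)^{-5/2}$.
\end{proof}

\section{Centering and the Unspiked Gumbel Limit}\label{sec:gumbel}

\subsection{Location of the Maximum}

\begin{proposition}[Centering]\label{prop:centering}
As $N\to\infty$,
\[
  \tstar=\sqrt{\frac{\ln N}8}
  -\frac{5\ln\ln N+\ln(2\pi^4)+o(1)}{4\sqrt{2\ln N}}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:F}, $\tstar\to\infty$ and
$2(\tstar)^2=\frac14\ln N-\frac52\ln\tstar-\ln(16\pi)+o(1)$. Thus
$(\tstar)^2\sim\frac18\ln N$. Inserting this into $\ln\tstar$ gives
$8(\tstar)^2=\ln N-5\ln\ln N-\ln(2\pi^4)+o(1)$. Take square roots.
\end{proof}

Let $N$ be large enough that $\tstar>0$, and put
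$\tau(s)=\tstar+s/(4\tstar)$. Then $S_N\le s$ if and only if
$\nu_\sigma(\tau(s))=0$. For $\tau(s)\ge0$, Lemma~\ref{lem:count} and
\eqref{eq:F} give
\begin{equation}\label{eq:Lambda}
  \Lambda_0(\tau(s))
  =\exp\Bigl(-s-\frac{s^2}{8(\tstar)^2}\Bigr)\frac{R(\tau(s))}{R(\tstar)}
  +O\bigl(N^{-1/12}e^{-\tau(s)/2}\bigr).
\end{equation}

\subsection{Void Probability}

\begin{proposition}[Unspiked limit]\label{prop:gumbel}
We have $\Prob(\nu_0(t)=0)\le e^{-\Lambda_0(t)}$ for every $t$, and
$S_N^{(0)}\Conv G$.
\end{proposition}

\begin{proof}
Let $\mu_j\in[0,1]$ be the eigenvalues of $H(\Omega_t)$. Their sum is
$\Lambda_0(t)$, and \eqref{eq:gen} gives
$\Prob(\nu_0(t)=0)=\prod_j(1-\mu_j)$. This proves the inequality.

For $t\ge0$, the half-plane $\Omega_t$ is contained in
$B=\{|z|>1+t/\sqrt N\}$. By rotational symmetry $H(B)$ is diagonal, with
entries $\Prob(\Gamma_k>(\sqrt N+t)^2)$ for $1\le k\le N$. Hence
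$\max_j\mu_j\le\Prob(Y_N>2t)\le e^{1-2t}$. Now take $t=\tau(s)$ with $s$
fixed. Then $\max_j\mu_j\to0$, while $\sum_j\mu_j\to e^{-s}$ by
\eqref{eq:Lambda} and Lemma~\ref{lem:F}. The product therefore tends to
$e^{-e^{-s}}$.
\end{proof}

\section{Subcritical Spike Irrelevance}\label{sec:spike}

Call a function on $\R^n$ \emph{increasing} if it is symmetric and
nondecreasing in each coordinate.

\subsection{The Spike as an Increasing Weight}

Let $X^{(n)}$ be an $n\times n$ matrix with i.i.d.\ $\mathcal{CN}(0,1/N)$
entries, and let $\Delta(z)=\prod_{i<j}(z_i-z_j)$. The next formula is the
rank-one case of \citet[Proposition~1.3]{liuzhang2022}.

\begin{lemma}[Joint density]\label{lem:density}
Let $\theta\ge0$ and let $u\in\C^n$ be a unit vector. The eigenvalues of
$X^{(n)}+\theta uu^*$, in random order, have density
\begin{equation}\label{eq:density}
  c_n|\Delta(z)|^2\;\E\exp\Bigl(-N\sum_i|z_i-\theta p_i|^2
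  -N\theta^2\sum_{i<j}p_ip_j\Bigr).
\end{equation}
Here $(p_i)$ is uniform on the simplex $\{p_i\ge0,\ \sum_ip_i=1\}$, and
$c_n$ depends only on $n$ and $N$.
\end{lemma}

\begin{proof}
The Schur integration formula \citep[Section~6.3]{hkpv2009} states that,
for measurable $f\ge0$,
\begin{equation}\label{eq:schur}
  \int_{\C^{n\times n}}f(A)\,\dd A
  =C_n\iint f(UTU^*)\,|\Delta(T_{11},\dots,T_{nn})|^2\,\dd T\,\dd U,
\end{equation}
with Lebesgue measure on upper triangular $T$ and Haar measure on unitary
$U$. Put $z_i=T_{ii}$, $v=U^*u$ and $p_i=|v_i|^2$. Since $v$ is uniform on
the sphere, $(p_i)$ is uniform on the simplex. Our matrix has density
$(N/\pi)^{n^2}\exp(-N\|A-\theta uu^*\|_{\mathrm{HS}}^2)$, and
\[
  \|UTU^*-\theta uu^*\|_{\mathrm{HS}}^2
  =\sum_i|z_i-\theta p_i|^2+\theta^2\sum_{i>j}p_ip_j
  +\sum_{i<j}|T_{ij}-\theta v_i\bar v_j|^2.
\]
The Gaussian integrals over the entries $T_{ij}$, $i<j$, contribute a
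constant.
\end{proof}

Expanding the squares, we see that the eigenvalue density of $A_N$ equals
that of $X_N$ multiplied by $L(\Real z_1,\dots,\Real z_N)$, where
\begin{equation}\label{eq:L}
  L(x)=\E\exp\Bigl(2N\sigma\sum_ip_ix_i-N\sigma^2\sum_{i\le j}p_ip_j\Bigr).
\end{equation}
This function is continuous, and it is increasing because $\sigma p_i\ge0$
and the $p_i$ are exchangeable.

\subsection{A Correlation Inequality}

We begin with a finite model. Let $(w_i)_{i\in\Ind}$ be a finite family
spanning $\C^n$. Its \emph{random basis} is the random $n$-element set
$\xi\subseteq\Ind$ with $\Prob(\xi=S)$ proportional to
$|\det(w_i)_{i\in S}|^2$. Write $\xi_i=\mathbf 1\{i\in\xi\}$.
Conditionally on $\xi_i$, the set $\xi\setminus\{i\}$ is again a random
basis: delete $w_i$, and if $\xi_i=1$ project the other vectors onto
$w_i^\perp$.

The following classical lemma is due to \citet{federmihail1992} and, in
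this generality, to \citet[Theorem~6.5]{lyons2003}. We recall their
argument.

\begin{lemma}[Negative correlation]\label{lem:FM}
If $h$ is a real function of $\xi\setminus\{i\}$ that is nondecreasing
under inclusion of subsets of $\Ind\setminus\{i\}$, then
$\Cov(\xi_i,h)\le0$.
\end{lemma}

\begin{proof}
We induct on $|\Ind|$. The claim is clear if $n\le1$ or $n=|\Ind|$, so let
$2\le n<|\Ind|$. By continuity, assume that every $n$-element set has
positive probability. After a linear change of coordinates,
$\sum_jw_jw_j^*=I$. The Cauchy--Binet formula then gives
$\E\prod_j(1+\zeta_j\xi_j)=\det(I+\sum_j\zeta_jw_jw_j^*)$, whence
$\Cov(\xi_i,\xi_j)=-|w_i^*w_j|^2\le0$ for $j\ne i$.

Under $\Prob'=\Prob(\,\cdot\mid\xi_i=1)$, the sum $\sum_{j\ne i}\xi_j$ is
constant, so $\Cov'(\xi_j,h)\ge0$ for some $j\ne i$. This means that the
numbers $a_k=\E'[h\mid\xi_j=k]$ satisfy $a_0\le a_1$. Using first
$\Prob'(\xi_j=1)\le\Prob(\xi_j=1)$, and then the induction hypothesis
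given $\xi_j$, we obtain
\[
  \E'h=\sum_{k=0}^1a_k\Prob'(\xi_j=k)
  \le\sum_{k=0}^1a_k\Prob(\xi_j=k)
  \le\sum_{k=0}^1\E[h\mid\xi_j=k]\,\Prob(\xi_j=k)=\E h.\qedhere
\]
\end{proof}

Since the number of points is fixed, this negative correlation turns into
a positive correlation of the ordered positions.

\begin{proposition}[Association of real parts]\label{prop:assoc}
Let $x=(\Real\lambda_i(X_N))_{i\le N}$. If $f,g:\R^N\to[0,\infty)$ are
increasing and continuous almost everywhere, then
$\E[f(x)g(x)]\ge\E f(x)\,\E g(x)$.
\end{proposition}

\begin{proof}
\noindent\textit{Step 1: The finite model.}
Give each $i\in\Ind$ a real label $\ell_i$, and evaluate two increasing
functions $f,g$ on $\R^n$ at the labels of a random basis $\xi$. We prove
$\Cov(f,g)\ge0$ by induction on $|\Ind|$, the case $n=0$ being trivial.

Choose $i$ with the \emph{largest} label. For
$S\subseteq\Ind\setminus\{i\}$, list the labels of $S$ together with $n$
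copies of $\ell_i$, and let $\tilde f(S)$ be the value of $f$ at the $n$
smallest entries of this list. Enlarging $S$ can only decrease
$\tilde f(S)$. Since $\ell_i$ is maximal, $\tilde f(\xi\setminus\{i\})$ is
exactly the value of $f$ at the labels of $\xi$. Lemma~\ref{lem:FM},
applied to $-\tilde f$, shows that $\E[f\mid\xi_i]$ is a nondecreasing
function of $\xi_i$. The same holds for $g$. So in
\[
  \Cov(f,g)=\Cov\bigl(\E[f\mid\xi_i],\E[g\mid\xi_i]\bigr)
  +\E\,\Cov(f,g\mid\xi_i)
\]
the first term is nonnegative. The second is nonnegative by induction,
because given $\xi_i$ both $f$ and $g$ are increasing functions of the
labels of $\xi\setminus\{i\}$.

\medskip
\noindent\textit{Step 2: Passage to the Ginibre ensemble.}
By truncation and monotone convergence, we may assume that $f$ and $g$ are
bounded. Let $\psi:\R\to\R$ be a step function with finitely many values
$y_1,\dots,y_m$, and let $B_l=\{z:\psi(\Real z)=y_l\}$. By the spectral
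theorem, $H(B_l)=\sum_{i\in\Ind_l}w_iw_i^*$ with disjoint finite index
sets $\Ind_l$. Give the elements of $\Ind_l$ the label $y_l$, and let
$\xi$ be the random basis of all these vectors. As $\sum_iw_iw_i^*=I$, the
Cauchy--Binet formula shows that $\E\prod_l\zeta_l^{|\xi\cap\Ind_l|}$
equals the right side of \eqref{eq:gen}. Hence the labels of $\xi$ have
the same law, as a multiset, as $\psi(x_1),\dots,\psi(x_N)$. Step~1 proves
the inequality for these rounded values. Now let $\psi$ tend pointwise to
the identity. Since $x$ has a density, bounded convergence finishes the
proof.
\end{proof}

\subsection{Reduction to a First Moment}

\begin{proposition}[Domination]\label{prop:sandwich}
For every $\sigma\ge0$ and $t\in\R$,
\[
  0\le\Prob(\nu_\sigma(t)\ge1)-\Prob(\nu_0(t)\ge1)
  \le\Lambda_\sigma(t)-\Lambda_0(t).
\]
\end{proposition}

\begin{proof}
If $\varphi\ge0$ is nondecreasing, then $\varphi(\nu_0(t))$ is an
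increasing function of the real parts, continuous off finitely many
hyperplanes. The weight $L$ of \eqref{eq:L} is increasing and has mean one
under the Ginibre law. By Proposition~\ref{prop:assoc},
\[
  \E\varphi(\nu_\sigma(t))-\E\varphi(\nu_0(t))
  =\Cov\bigl(L,\varphi(\nu_0(t))\bigr)\ge0.
\]
Apply this to $\varphi(k)=\min(k,1)$ and to $\varphi(k)=(k-1)_+$. These
two functions add up to $k$, so the two nonnegative differences add up to
$\Lambda_\sigma(t)-\Lambda_0(t)$.
\end{proof}

\subsection{The Spiked One-Point Function}

\begin{lemma}[Excess density]\label{lem:excess}
Let $0\le\sigma<1$, $\delta=(1-\sigma)^2$ and $N\ge4\delta^{-2}$. For
$\Real z\ge1$,
\[
  \rho_\sigma(z)-\rho_0(z)
  \le\frac{2e\sqrt N}{\pi\delta}\,e^{-\sqrt N(|z|^2-1)}.
\]
\end{lemma}

\begin{proof}
Put $r=|z|^2$, $b=|z|^2-|z-\sigma|^2$ and $\Pi_n=\sum_{j\le n}P_j(Nr)$.
Since $\Real z\ge1$,
\begin{equation}\label{eq:b}
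  0\le b/r=1-|1-\sigma/z|^2\le1-\delta.
\end{equation}

\medskip
\noindent\textit{Step 1: Integrate out $N-1$ eigenvalues.}
In \eqref{eq:density} take $n=N$, $\theta=\sigma$ and $z_1=z$, and write
$p=p_1$, $q=1-p$. The variable $p$ has density $(N-1)q^{N-2}$ on $[0,1]$,
and $(p_2,\dots,p_N)/q$ is independent of $p$ and uniform on its simplex.
The terms of the exponent that involve the index $1$ sum to
$-N(|z-\sigma p|^2+\sigma^2pq)=-Nr+Nbp$. The others form the exponent of
\eqref{eq:density} with $n=N-1$ and $\theta=\sigma q$. Splitting off the
factor $\prod_{j\ge2}|z-z_j|^2$ of $|\Delta|^2$ gives
\begin{equation}\label{eq:onepoint}
  \rho_\sigma(z)=\kappa\,e^{-Nr}\,
  \E\Bigl[e^{Nbp}\,
  \bigl|\det(z-X^{(N-1)}-\sigma q\,e_1e_1^*)\bigr|^2\Bigr],
\end{equation}
where $X^{(N-1)}$ is independent of $p$, and $\kappa=Nc_N/c_{N-1}$ does
not depend on $\sigma$.

\medskip
\noindent\textit{Step 2: Average the determinant.}
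Distinct multilinear monomials in the entries of $X^{(n)}$ are orthogonal
in $L^2$. Therefore
\[
  \E\bigl|\det(\diag(d_1,\dots,d_n)-X^{(n)})\bigr|^2
  =\sum_{S\subseteq\{1,\dots,n\}}\frac{|S|!}{N^{|S|}}
  \prod_{i\notin S}|d_i|^2.
\]
When all $d_i=z$, this equals $D_n=n!\,N^{-n}e^{Nr}\Pi_n$. Changing $d_1$
alone adds $(|d_1|^2-r)D_{n-1}$. In \eqref{eq:onepoint} we have
$d_1=z-\sigma q$, so $|d_1|^2-r=-q(b+\sigma^2p)\le-qb$. Setting
$\sigma=0$ and comparing with \eqref{eq:rho0} gives
$\kappa=N^N/(\pi(N-1)!)$. Thus
\[
  \frac\pi N\rho_\sigma(z)\le\int_0^1e^{Nbp}
  \Bigl((N-1)q^{N-2}\,\Pi_{N-1}-Nb\,q^{N-1}\,\Pi_{N-2}\Bigr)\dd p.
\]
Let $J=Nb\int_0^1q^{N-1}e^{Nbp}\,\dd p$. Integrating the first term by
parts turns the right side into $(1+J)\Pi_{N-1}-J\,\Pi_{N-2}$. Hence
\begin{equation}\label{eq:excess}
  \frac\pi N\bigl(\rho_\sigma(z)-\rho_0(z)\bigr)\le J\,P_{N-1}(Nr)
  =\sum_{j\ge N}(b/r)^{j-N+1}P_j(Nr).
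\end{equation}
For the equality, expand $e^{Nbp}$ and use
$\int_0^1q^{N-1}p^k\,\dd p=(N-1)!\,k!/(N+k)!$.

\medskip
\noindent\textit{Step 3: Sum the series.}
Let $\gamma=1-N^{-1/2}$. For $j\ge N$ and $x\ge0$, Stirling's bound gives
$P_j(x)\le P_j(j)\le N^{-1/2}$, so
\[
  P_j(Nr)=\gamma^{-j}e^{-\sqrt Nr}P_j(\gamma Nr)
  \le N^{-1/2}\gamma^{-j}e^{-\sqrt Nr}.
\]
By \eqref{eq:mgf}, $\gamma^{-N}\le e^{1+\sqrt N}$. Together with
\eqref{eq:b}, this bounds the series in \eqref{eq:excess} by
\[
  N^{-1/2}e^{1-\sqrt N(r-1)}\sum_{k\ge0}\Bigl(\frac{1-\delta}\gamma\Bigr)^k.
\]
As $N^{-1/2}\le\delta/2$, the last sum is
$\gamma/(\delta-N^{-1/2})\le2/\delta$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:compare} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
For $t\ge0$, integrate Lemma~\ref{lem:excess} in the coordinates
\eqref{eq:coords}:
\[
  \Lambda_\sigma(t)-\Lambda_0(t)
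  \le\frac{2e}{\pi\delta N^{1/4}}\int_\R\int_t^\infty
  e^{-2a-y^2}\,\dd a\,\dd y
  =\frac e{\sqrt\pi}\cdot\frac{e^{-2t}}{\delta N^{1/4}}.
\]
Since $e/\sqrt\pi<2$, Proposition~\ref{prop:sandwich} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\noindent\textit{Step 1: Limit law.}
Theorem~\ref{thm:compare} at $t=\tau(s)$ and
Proposition~\ref{prop:gumbel} give $S_N\Conv G$ and part (c). The
expansion \eqref{eq:expansion} follows from
Proposition~\ref{prop:centering}, the tightness of $S_N$, and the identity
\begin{equation}\label{eq:MS}
  M_N=1+\frac{\tstar}{\sqrt N}+\frac{S_N}{4\tstar\sqrt N}.
\end{equation}

\medskip
\noindent\textit{Step 2: Tails.}
Let $N$ be large. We use Theorem~\ref{thm:compare}, formula
\eqref{eq:Lambda} and the monotonicity of $R$. For $s\ge0$, Markov's
inequality gives
\[
  \Prob(S_N>s)\le\Lambda_0(\tau(s))+CN^{-1/4}e^{-2\tau(s)}
  \le e^{-s}+CN^{-1/12}e^{-s/(8\tstar)}.
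\]
For $0\le s\le4(\tstar)^2$, we have $\tau(-s)\ge0$ and
$s-s^2/(8(\tstar)^2)\ge s/2$. So Proposition~\ref{prop:gumbel} gives
\[
  \Prob(S_N\le-s)\le\Prob(S_N^{(0)}\le-s)
  \le e^{-\Lambda_0(\tau(-s))}\le C\exp(-e^{s/2}).
\]
The remaining event is $\{S_N\le-4(\tstar)^2\}=\{M_N\le1\}$. Its
probability is likewise at most $e^{-\Lambda_0(0)}$, which is at most
$Ce^{-cN^{1/4}}$ by Lemma~\ref{lem:count}.

\medskip
\noindent\textit{Step 3: Moments.}
Fix $k\ge1$. Since $N^{-1/12}(\tstar)^k\to0$, integrating the two tail
bounds shows that $\E[|S_N|^k;M_N>1]$ stays bounded. Since
$|M_N|\le1+\|X_N\|_{\mathrm{HS}}$, the moment $\E S_N^{2k}$ grows at most
polynomially in $N$. Hence $\E[|S_N|^k;M_N\le1]\to0$ by the
Cauchy--Schwarz inequality. All moments of $S_N$ are therefore bounded,
and by uniform integrability they converge to those of $G$. This completes
part (a). In particular $\Var(S_N)\to\pi^2/6$. With \eqref{eq:MS} and
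$4\tstar\sim\sqrt{2\ln N}$, we obtain
$\Var(M_N)\sim\pi^2/(12N\ln N)$, which completes part (b).
\end{proof}

\section{Discussion}

\subsection{Summary of Results}

For every $\sigma\ge0$, the spike moves the law of the rightmost real part
to the right, by an amount that the one-point function controls
(Proposition~\ref{prop:sandwich}). Subcriticality is used only to bound
\eqref{eq:excess} by a geometric series.

The comparison also gives a rate. For $t<0$, the difference in
Theorem~\ref{thm:compare} lies between $0$ and
$\Prob(M_N^{(0)}\le1)\le Ce^{-cN^{1/4}}$. So for fixed $\sigma\in[0,1)$
the Kolmogorov distance between $M_N$ and $M_N^{(0)}$ is $O(N^{-1/4})$.
Moreover, since the constant in Theorem~\ref{thm:compare} is explicit,
$S_N\Conv G$ remains true for $\sigma=\sigma_N\in[0,1)$ with
$N^{1/8}(1-\sigma_N)\to\infty$.

\subsection{Comparison with Prior Work}

The argument of \citet{wu2026} studies the function
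$1-\sigma u^*(z-X_N)^{-1}u$. It invokes an isotropic local law at distance
$\sqrt{\ln N/N}$ from the unit circle, a net argument, eigenvector
delocalization, a spacing estimate and Rouch\'e's theorem. None of these
is needed above. We also avoid a gap in that argument. Step~2 in the proof
of its Lemma~4.2 asserts that, with high probability, this function has no
zero in the half-plane that we call $\Omega_{\tau(s)}$. But for $\sigma>0$
its zeros are almost surely the eigenvalues of $A_N$, and that half-plane
contains one with probability tending to $1-e^{-e^{-s}}$. The two other
theorems of that paper, on the unspiked convergence rate and on
$\sigma=1$, are not treated here.

Several of our ingredients are known. The limit in
Proposition~\ref{prop:gumbel} is due to \citet{bender2010}. Proving it
from the trace and the smallness of the restricted kernel follows
\citet{cesx2022}, who use the Hilbert--Schmidt norm where we use the
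operator norm. The function $F$, its asymptotics and the use of the
Berry--Esseen theorem come from \citet{wu2026}. Formulas
\eqref{eq:density} and \eqref{eq:onepoint} are special cases of
\citet[Proposition~1.3]{liuzhang2022}, and \citet{fyodorov2025} also
computes the one-point function of this model. \citet{bouali2026} uses the
exact likelihood ratio of a rank-one perturbation to study large
deviations of half-plane confinement.

In Proposition~\ref{prop:assoc}, conditioning on one site at a time is
modelled on the usual proof of the inequality of \citet{harris1960}. The
passage to a finite model is the transference idea of \citet{goldman2010};
see also \citet{lyons2014}. For log-gases on the real line, association of
the ordered particles is a well-known consequence of the FKG inequality.
We have not found the planar statement, Proposition~\ref{prop:assoc}, or
the reduction to a first moment, Proposition~\ref{prop:sandwich}, in the
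literature.

\begin{thebibliography}{99}

\bibitem[Bender(2010)]{bender2010}
M.~Bender.
Edge scaling limits for a family of non-Hermitian random matrix ensembles.
\emph{Probab. Theory Related Fields} 147 (2010), 241--271.

\bibitem[Bouali(2026)]{bouali2026}
M.~Bouali.
Elliptic Ginibre ensembles under half-plane and index constraints.
arXiv:2612.41464.

\bibitem[Cipolloni et~al.(2022)]{cesx2022}
G.~Cipolloni, L.~Erd\H{o}s, D.~Schr\"oder and Y.~Xu.
Directional extremal statistics for Ginibre eigenvalues.
\emph{J. Math. Phys.} 63 (2022), 103303. arXiv:2206.04443.

\bibitem[Feder and Mihail(1992)]{federmihail1992}
T.~Feder and M.~Mihail.
Balanced matroids.
In \emph{Proc. 24th ACM Symposium on Theory of Computing} (1992), 26--38.

\bibitem[Fyodorov(2025)]{fyodorov2025}
Y.~V. Fyodorov.
Kac--Rice inspired approach to non-Hermitian random matrices.
arXiv:2506.21058.

\bibitem[Ginibre(1965)]{ginibre1965}
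J.~Ginibre.
Statistical ensembles of complex, quaternion, and real matrices.
\emph{J. Math. Phys.} 6 (1965), 440--449.

\bibitem[Goldman(2010)]{goldman2010}
A.~Goldman.
The Palm measure and the Voronoi tessellation for the Ginibre process.
\emph{Ann. Appl. Probab.} 20 (2010), 90--128.

\bibitem[Harris(1960)]{harris1960}
T.~E. Harris.
A lower bound for the critical probability in a certain percolation
process.
\emph{Proc. Cambridge Philos. Soc.} 56 (1960), 13--20.

\bibitem[Hough et~al.(2009)]{hkpv2009}
J.~B. Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag.
\emph{Zeros of Gaussian Analytic Functions and Determinantal Point
Processes}.
University Lecture Series 51, Amer. Math. Soc., 2009.

\bibitem[Liu and Zhang(2022)]{liuzhang2022}
D.-Z. Liu and L.~Zhang.
Phase transition of eigenvalues in deformed Ginibre ensembles.
arXiv:2204.13171.

\bibitem[Lyons(2003)]{lyons2003}
R.~Lyons.
Determinantal probability measures.
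\emph{Publ. Math. Inst. Hautes \'Etudes Sci.} 98 (2003), 167--212.

\bibitem[Lyons(2014)]{lyons2014}
R.~Lyons.
Determinantal probability: basic properties and conjectures.
In \emph{Proc. International Congress of Mathematicians}, Seoul, 2014.
arXiv:1406.2707.

\bibitem[Tao(2013)]{tao2013}
T.~Tao.
Outliers in the spectrum of iid matrices with bounded rank perturbations.
\emph{Probab. Theory Related Fields} 155 (2013), 231--263.

\bibitem[Wu(2026)]{wu2026}
Y.~Wu.
Spike irrelevance and convergence rate at the non-Hermitian BBP
transition.
arXiv:2609.19221.

\end{thebibliography}

\end{document}
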